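# Nearly Round-Optimal Skew Join, with a Factor-Two Lower Bound for Deterministic Tuple-Based Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Fu rate a parallel algorithm by its number of rounds $\alpha$ and its imbalance $k$. We determine, up to an additive constant, how many rounds a balanced skew join needs. Let $t$ machines hold $m=n/t=n^\delta$ tuples each, for a fixed $0<\delta<1$, and charge each machine for the words it sends and receives. We give a randomized algorithm, using a shared hash function and no prior statistics, that computes any equi-join in $\lfloor1/\delta\rfloor+6$ rounds. If the join has $W$ results and $\varepsilon>0$ is fixed, then with high probability each machine transmits $O(m+\sqrt{W/t})$ words per round and reports at most $(1+\varepsilon)\max(n,W)/t$ results. Every algorithm with $k=n^{o(1)}$ needs $\lceil1/\delta\rceil-1$ rounds. If it is also deterministic and moves tuple payloads intact, we prove that it needs $2\lceil1/\delta\rceil-2$ rounds, whatever it does with the keys. The same bound holds for deterministic comparison sorting that reports ranks.

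## 1 Introduction

A **computer cluster** is a set of machines that share no memory and cooperate by exchanging messages. Under both **MPI** and **MapReduce**, a program on a cluster proceeds in synchronized rounds. Each round has a fixed overhead and lasts until the busiest machine finishes. Huang and Fu [1] capture both costs in the notion of an **$(\alpha,k)$-minimal algorithm**, which takes $\alpha$ rounds and gives no machine more than $k$ times its fair share of work or traffic.

### 1.1 The Skew Join Problem

We join two tables $S$ and $T$ on a common key. They have $n$ tuples in total, and each of $t$ machines initially holds $m=n/t$ of them. A key with $M$ tuples in $S$ and $N$ in $T$ yields $MN$ results. A frequent key must therefore be recognized, and its tuples copied to many machines.

Let $W$ be the number of results and $\sigma=W/n$ the skew factor. Under conditions on the key frequencies, RandJoin and StatJoin [1] achieve $k=2+t/\sigma$ in one and three rounds, respectively. This is a constant only when $\sigma=\Omega(t)$. Beame, Koutris and Suciu [4] bring the traffic per machine within logarithmic factors of $m+\sqrt{W/t}$, assuming that the frequent keys and their frequencies are known. Hu, Tao and Yi [5] remove both the assumption and the logarithms. Their algorithm is deterministic and chains several sorting and prefix-sum steps, each of which takes $O(\log_m n)$ rounds.

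### 1.2 The Number of Rounds

These results leave open how small $\alpha$ can be, and whether the choice between a randomized and a deterministic design affects it.

A skew join has to count the keys, learn the total output size, and copy the tuples of frequent keys. Each job can take about $\log_m n$ rounds, and each seems to need the previous one. We show that a randomized algorithm can do all three at once. A key that needs many rounds of copying is so frequent that a small random sample reveals it early. A deterministic algorithm cannot rely on this, because a frequent key can be kept out of sight of the machines that must start the copying.

### 1.3 Main Contributions

Let $m=n^\delta$ for a fixed $0<\delta<1$, and let $n$ be large. The lower bounds below assume $k=n^{o(1)}$.

1. We give a randomized algorithm, **PipeJoin**, that computes any equi-join in $\lfloor1/\delta\rfloor+6$ rounds using a shared hash function. With high probability it meets the traffic bound of [5], and no machine reports more than $(1+\varepsilon)\max(n,W)/t$ results (Theorem 1).
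2. Every algorithm needs $\lceil1/\delta\rceil-1$ rounds. A *tuple-based* algorithm, which does not encode payloads, needs $\lceil1/\delta\rceil$ (Theorem 2).
3. Every deterministic tuple-based algorithm needs $2\lceil1/\delta\rceil-2$ rounds, even if the keys of $S$ are distinct. So does every deterministic comparison sort that reports ranks (Theorem 3). The communication pattern may depend on the data, and local computation is unlimited.

Section 2 defines the model. Section 3 describes the collection of statistics, and Section 4 the join. Section 5 proves the lower bounds. Section 6 discusses related work and the origin of our tools, and Section 7 concludes.

## 2 $(\alpha,k)$-Minimal Algorithms

### 2.1 Rounds, Load and Workload

There are $t\ge2$ machines, and the initial placement of $m$ tuples per machine is arbitrary. In a **round**, every machine sends messages and then computes locally. A word holds one tuple or $O(\log n)$ bits. A message has at least one word, and its receiver knows the sender.

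The **load** is the largest number of words that a machine sends, or receives, in one round. The **workload** is the largest number of results that a machine reports. An $(\alpha,k)$-minimal join [1] has $\alpha$ rounds and workload at most $k\max(n,W)/t$. In each round, a machine has traffic at most $k(n+W)/t$ and does an $O(1/t)$ fraction of the computation of a comparable sequential algorithm. We compare with sort-merge join, which takes $O(n\log n+W)$ time.

Throughout, we write
$$w=W/t,\qquad U=\max(m,w),\qquad \Lambda=m+\sqrt w .$$
A join is **many-to-one** if each key occurs at most once in $S$.

### 2.2 Tuple-Based and Comparison-Based Algorithms

A tuple consists of an identifier, a key and a payload. The **view** of a machine consists of its input and all messages it has received, with their senders and rounds.

In a **tuple-based** join, a payload occupies a word and can be sent only by a machine that holds it. A result can be reported only by a machine that holds both payloads. All other words may be arbitrary functions of the keys, identifiers and other non-payload information in the sender's view.

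In a **comparison-based** sort, keys are likewise moved only as whole objects. A machine's actions depend only on its **order view**, which is its view with the keys deleted, together with the relative order of all objects it has held.

### 2.3 Tail Bounds

Let $X$ be a sum of independent variables in $[0,c]$, with mean $\mu$. For $0<\eta\le1$ and $B\ge\mu$, the Chernoff bounds state
$$\Pr[X\ge(1+\eta)B]\le e^{-\eta^2B/(3c)},\qquad \Pr[X\le(1-\eta)\mu]\le e^{-\eta^2\mu/(2c)}. \tag{1}$$
Put $\lambda=\lceil80\ln n\rceil$. Except with probability $2n^{-10}$,
$$X<2\max(\mu,c\lambda),\qquad\text{and}\qquad X\ge\mu/2\ \text{ if }\mu\ge c\lambda. \tag{2}$$
We apply these bounds $O(n^2)$ times, so all applications hold together with probability at least $1-1/n$. The lemmas of Sections 3 and 4 are stated on this event.

## 3 Statistics Collection

Fix $0<\varepsilon\le1$. Constants in $O(\cdot)$ may depend on $\varepsilon$ and on nothing else. Choose an integer $h$ with $2\le h\le\lambda$, let $d=\lceil t^{1/(h-1)}\rceil$, and assume
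$$m\ge C\,(hd\lambda+\lambda^4) \tag{3}$$
for a sufficiently large constant $C=C(\varepsilon)$.

The procedure **PipeStat** runs for $h$ rounds. After round $r$, each machine has exact statistics about a random part of the input, of size about $md^{r-1}$.

### 3.1 Groups, Ranges and Probes

All machines form one **group** of level $h$, the root. A group $A$ of level $r+1$ is divided into $\min(d,|A|)$ children of level $r$, as evenly as possible. By induction, a level-$r$ group has size $\lfloor t/d^{h-r}\rfloor$ or $\lceil t/d^{h-r}\rceil$. Level-1 groups are therefore single machines. For a level-$r$ group $G$, and its parent $A$ if it has one,
$$t/|G|\le2d^{h-r},\qquad |A|/|G|\le2d. \tag{4}$$

In Round 1 every tuple goes to a uniformly random machine. It **belongs** to all groups that contain this machine. Let $S_v(G)$ and $T_v(G)$ be the tuples of the two tables that have key $v$ and belong to $G$. Their sizes are $M_v(G)$ and $N_v(G)$, written $M_v$ and $N_v$ at the root. Such a list is **short** if it has at most $2\lambda$ tuples. The **record** of $v$ in $G$ consists of the two sizes and whichever of the two lists are short.

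Order the tuples by key, breaking ties by identifier. Independently for each level $j\ge2$, each tuple is sampled with probability $\lambda/m$. A sampled tuple picks a random machine and joins the sample $P_A$ of that machine's level-$j$ group $A$.

The **splitters** of $A$ are the elements of $P_A$ of rank $2\lambda i$ for $1\le i<|A|$, as far as these exist. They cut the order into **ranges**, closed on the left, which are assigned in order to the machines of $A$. Any remaining machines of $A$ have no range. A level-1 group has one range, the whole order.

The splitters are never broadcast. Instead, in Round 1, each element of $P_A$ sends a copy of itself to a random machine of each child of $A$. This copy is a **level-$j$ probe**, and it belongs to the groups of level below $j$ that contain its first machine. Probes travel with the tuples, so they are already in place when they are needed.

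### 3.2 The PipeStat Procedure

A key **touches** a range if it lies between the keys of the range's endpoints, inclusive. After round $r$, a machine with range $J$ in a level-$r$ group $G$ will satisfy the following invariants.

- **(I1)** It knows the endpoints of $J$ and holds the tuples and probes of $G$ that lie in $J$.
- **(I2)** It knows how many tuples of $G$, and how many probes of $G$ of each level, precede $J$.
- **(I3)** For each key $v$ touching $J$, it knows the record of $v$ in $G$ and in every child of $G$. It also knows how many tuples of $S_v(G)$ and of $T_v(G)$ precede $J$.

Let $Y_G$ be the number of result pairs whose two tuples land on the same machine of $G$ in Round 1. Every machine of $G$ will also know $Y_G$ after round $r$.

> **PipeStat**
>
> **Round 1.** Send the tuples and probes to random machines as described above. Each machine computes its own $Y$ from its key counts.
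>
> **Round $r+1$, for $1\le r<h$.** A machine of a level-$r$ group $G$ with parent $A$ does the following.
>
> 1. It sends each tuple, and each probe of level above $r+1$, to the machine of $A$ whose range contains it.
> 2. For each splitter $s$ of $A$ that it holds as a level-$(r+1)$ probe, it writes to the two machines of $A$ whose ranges meet at $s$. The message contains $s$, its index, and the record in $G$ of the key $v$ of $s$. It also gives the number of elements below $s$ among the tuples of $G$, the probes of $G$ of each level, $S_v(G)$ and $T_v(G)$.
> 3. It sends $Y_G$ to at most $2d$ machines of $A$, so that each machine of $A$ hears once from each child.

### 3.3 Analysis

**Lemma 1.** *PipeStat maintains (I1)–(I3) and has load $O(m)$. No machine holds more than $12m$ tuples under (I1).*

*Proof.* The invariants are immediate for $r=1$. Assume them for $r$. The level-$(r+1)$ probes of $G$ are exactly one copy of $P_A$. By (I1) and (I2), a machine can count the elements of $P_A$ up to any item that it holds. It can therefore recognize the splitters of $A$ and address the messages of Step 1. The contents of the messages of Step 2 are available by (I1)–(I3).

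A machine of $A$ hears from every child about each finite endpoint of its range. This gives (I1), and adding the counts gives (I2). It also gives (I3) for the endpoint keys, because a short list of $A$ is a union of short lists of its children. Any other key touching the range has all its tuples of $A$ on this machine, and their senders identify their children.

For the load, consider a group $A$ of level $r\ge2$. Each tuple is in $P_A$ independently with probability $\lambda|A|/n$. By (2), $|P_A|<2\lambda|A|$, so a range contains at most $2\lambda$ elements of $P_A$. Also by (2), any $\lceil6n/|A|\rceil$ consecutive input tuples include at least $3\lambda$ elements of $P_A$. Hence a range contains at most $6n/|A|$ input tuples. This is trivially true for $r=1$ as well.

Fix the ranges of $A$. Each tuple belongs to $A$ independently with probability $|A|/t$. So the number of tuples of $A$ in a range has mean at most $6m$, and is at most $12m$.

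For $j>r$, let $B$ be the level-$j$ ancestor of $A$, and $G$ the child of $B$ that contains $A$. Each tuple produces a level-$j$ probe in $A$ independently, with probability
$$\frac{\lambda|B|}{n}\cdot\frac{|A|}{|G|}\le\frac{2d\lambda|A|}{n}.$$
So a range contains at most $24d\lambda$ probes of each level. In particular, a machine holds at most $13d$ splitters of the next level.

Steps 2 and 3 thus cost each sender and receiver $O(d(h+\lambda))$ words. In Round 1 a machine samples at most $2\lambda$ tuples per level, and so sends at most $2hd\lambda$ probes. By (3), all these amounts are $O(m)$. ∎

**Corollary 1.** *Under (3), a many-to-one join can be computed in $h$ rounds, with load and workload $O(m)$ with probability at least $1-1/n$. The same holds for comparison sorting with ranks.*

*Proof.* At the root, (I3) supplies the partner of each tuple of $T$, and (I1) and (I2) supply all ranks. ∎

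The counts $Y_G$ estimate the output size. Define
$$w_G=\max(Y_G,m\lambda)\cdot t/|G| .$$

**Lemma 2.** *For every group $G$, $w_G$ is within a factor $4$ of $\max(w,\,m\lambda t/|G|)$.*

*Proof.* Let $\mu=E[Y_G]=w|G|/t$. Given the placement of $S$, the mean of $Y_G$ is $Y'=\sum_vM_v(G)N_v/t$. This is a sum of independent terms in $[0,m]$, one per tuple of $S$, and it has mean $\mu$.

By (2), no machine receives more than $2m$ tuples of $S$. Given such a placement, $Y_G$ is a sum of independent terms in $[0,2m]$, one per tuple of $T$. Applying (2) twice gives $Y_G\le4\max(\mu,m\lambda)$, and $Y_G\ge\mu/4$ whenever $\mu\ge4m\lambda$. So $\max(Y_G,m\lambda)$ is within a factor $4$ of $\max(\mu,m\lambda)$. Multiply by $t/|G|$. ∎

## 4 Skew Join

### 4.1 Preliminaries

As in RandJoin, we cut the join result of a key into cells by giving its tuples random rows and columns. Different tuples of one key will use different estimates of its frequencies, so the cells must tolerate disagreement.

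A key $v$ is **ripe** in a group $A$ if neither $S_v(A)$ nor $T_v(A)$ is short, or if $A$ is the root. A tuple is **released** in the lowest group $A$ to which it belongs and in which its key is ripe. Its estimates are
$$\hat M=M_v(A)\,t/|A|,\qquad \hat N=N_v(A)\,t/|A| .$$

Each tuple $x$ carries from the start an independent uniform value $u(x)\in\{1/n,2/n,\dots,1\}$. For $x\in S$, define its **position** and **reach** by
$$p(x)=\lceil u(x)\hat M\rceil,\qquad R(x)=\lceil4\hat N\rceil .$$
For a tuple of $T$, exchange $\hat M$ and $\hat N$.

After round $h$, all machines know the same value $w_{\rm root}$. They set
$$U'=\begin{cases}w_{\rm root}/4&\text{if }w_{\rm root}>4m\lambda,\\ m&\text{otherwise,}\end{cases}\qquad \ell=\left\lfloor\sqrt{\varepsilon U'}/24\right\rfloor .$$
By Lemma 2, $m\le U'\le U$. Moreover, $U'\ge w/16$ in the first case and $w\le16m\lambda$ in the second. With (3), this gives
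$$\lambda^2\le\ell,\qquad 12\ell\le\Lambda,\qquad 144\ell^2\le\varepsilon U/4,\qquad w/\ell=O(\Lambda). \tag{5}$$

A tuple $x\in S$ with key $v$ lies in **row** $a=\lceil p(x)/\ell\rceil$. It has one **copy** in each **cell** $(v,a,b)$ with $1\le b\le\lceil R(x)/\ell\rceil$. Symmetrically, $y\in T$ lies in **column** $b=\lceil p(y)/\ell\rceil$, and has a copy in $(v,a,b)$ for $1\le a\le\lceil R(y)/\ell\rceil$.

**Lemma 3.** *Every result pair lies in exactly one cell. A cell has at most $12\ell$ copies and at most $\varepsilon U/16$ results. The reaches sum to at most $16W$, and there are $O(t\Lambda)$ copies in total.*

*Proof.* By (2), a count above $2\lambda$ is within a factor $2$ of its mean. Counts at the root are exact. So all estimates are within a factor $2$ of the true frequencies.

Let $x\in S$ and $y\in T$ have key $v$. Then $p(y)\le2N_v\le R(x)$, and likewise $p(x)\le R(y)$. The two tuples therefore share the cell given by the row of $x$ and the column of $y$, and no other.

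We also have $R(x)\le8N_v$ and $R(y)\le8M_v$. So the reaches sum to at most $16W$, and there are at most $n+16W/\ell=O(t\Lambda)$ copies.

The values $u(x)$ are independent of the estimates and of $\ell$. A tuple falls in a given row with probability at most $2\ell/M_v+1/n$. So the size of a row has mean at most $3\ell$, and is at most $6\ell$. The same holds for columns, and $36\ell^2\le\varepsilon U/16$ by (5). ∎

### 4.2 PipeJoin: A Randomized Algorithm

Copying has to start long before $\ell$ is known. We represent future copies by **tasks**. A task consists of a tuple $x$, its position, and a nonempty interval $I$ of integers. The intervals of the tasks of $x$ always partition $[1,R(x)]$. The **length** of a task is $|I|$.

#### 4.2.1 Creating Tasks

Suppose $x\in S$ has key $v$ and is released in a level-$r$ group $A$. Its tasks are created just after round $r$. If $r\ge2$, let $G$ be the child of $A$ to which $x$ belongs. Tuples of $T$ are treated symmetrically, and tuples of reach $0$ create no tasks.

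**Case 1: $r=1$, or $S_v(G)$ is not short.** The machine whose range contains $x$ creates one task, with interval $[1,R(x)]$.

**Case 2: $S_v(G)$ is short.** Here $x$ may have far too many partners for one machine to start its copying this late. However, by (I3), every machine that holds part of $T_v(A)$ already has $x$ and its estimates. Let $N=N_v(A)$. The machine holding tuples $i+1,\dots,i'$ of $T_v(A)$ creates the task with interval
$$\big(\lfloor iR(x)/N\rfloor,\ \lfloor i'R(x)/N\rfloor\big],$$
unless this interval is empty.

Releasing a tuple does not remove it from PipeStat.

#### 4.2.2 Assigning Cells to Machines

Let $g=\lceil\lambda/\varepsilon\rceil$. Divide the machines into **teams** of between $g$ and $2g$ machines, or use one team if $t<g$. A shared, fully random hash function gives each cell a uniformly random **home** machine. The team of that machine processes the cell.

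A home packs its cells into **bundles**, closing a bundle as soon as it has at least $12\ell$ copies. Suppose a team has $g'$ machines and $K$ copies. Call a machine **open** while it has been assigned at most $4K/(\varepsilon g')$ copies. The **greedy rule** takes the team's bundles in a fixed order and gives each to the open machine with the fewest results so far.

> **PipeJoin**
>
> **Rounds $1$ to $h$.** Run PipeStat, and create tasks after each round.
>
> **Round $r+1$, for $1\le r\le h$ (concurrently).** A machine in the level-$r$ group $G$ sets $\gamma=md^{h-r}+\lceil\sqrt{w_G}\rceil$. It cuts each task that it received in round $r$ into $\lceil|I|/\gamma\rceil$ pieces, as evenly as possible. It sends every piece, and every task it has just created, to an independent random machine.
>
> **Round $h+2$.** A task of $x\in S$ produces the copy of $x$ in column $b$ for each $b$ with $(b-1)\ell+1\in I$. Tasks of $T$ are symmetric. Each copy goes to a random machine in the team of its cell.
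>
> **Round $h+3$.** For each cell of which it has copies, a machine tells the home how many it has from each table.
>
> **Round $h+4$.** Each home forms bundles and answers each report with the bundle of that cell. It sends the copy and result counts of its bundles to its whole team.
>
> **Round $h+5$.** Every machine evaluates the greedy rule and forwards its copies accordingly. The receivers report the cross product of each cell.

### 4.3 Analysis of PipeJoin

Write $\Lambda_r=md^{h-r}+\sqrt w$. Then $\Lambda_h=\Lambda$ and $\Lambda_{r-1}\le d\Lambda_r$.

**Lemma 4.** *A task created after round $r$ has length at most $128\Lambda_r$. A machine creates $O(m)$ tasks per round, and at most $2n$ tasks are created in total.*

*Proof.* Consider a task of $x\in S$. If $r=1$, its length is at most $8n\le8md^{h-1}$.

In Case 1 with $r\ge2$, the key is not ripe in $G$, so $T_v(G)$ is short. By (2), $N_v|G|/t\le4\lambda$. Then (4) and (3) give
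$$R(x)\le8N_v\le64\lambda d^{h-r+1}\le md^{h-r}.$$

In Case 2, $R(x)/N\le4t/|A|+1\le9d^{h-r}$, and $i'-i\le12m$ by Lemma 1. The length is at most $108md^{h-r}+1$.

A machine creates at most one task for each newly released tuple in its range. These account for at most $n$ tasks overall. Any other task comes from a short list, in some child, of one of the machine's two endpoint keys. There are at most $8d\lambda$ of these per machine and level, and $8hd\lambda t\le n$ by (3). ∎

**Lemma 5.** *Moving the tasks in Rounds $2$ to $h+1$, and sending the copies in Round $h+2$, costs each machine $O(\Lambda)$ words per round.*

*Proof.* By Lemma 2, (3) and (4),
$$\tfrac12\sqrt w\le\sqrt{w_G}\le2\sqrt w+2\sqrt{2m\lambda d^{h-r}}\le2\sqrt w+md^{h-r}.$$
So every value $\gamma$ used in round $r+1$ satisfies $\Lambda_r/2\le\gamma\le3\Lambda_r$. Together with Lemma 4, this shows that every task sent in round $r+1$ has length at most $128\Lambda_r$.

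When a task is cut into two or more pieces, each has length at least $\lfloor\gamma/2\rfloor\ge\Lambda/6$. The total length of all tasks is at most $16W\le16t\Lambda^2$. Hence at most $2n+96t\Lambda$ tasks exist at any time. By (2), each machine receives $O(\Lambda)$ of them per round.

A task received in round $r$ has length at most $128d\Lambda_r$. Wherever it lands, it is cut into at most $\lceil2|I|/\Lambda_r\rceil\le256d$ pieces. These upper bounds sum to $O(t\Lambda)$ over all tasks, and the tasks chose their machines independently. By (2), a machine sends $O(\Lambda+d\lambda)=O(\Lambda)$ pieces.

In Round $h+2$ a task produces at most $1+128\Lambda/\ell$ copies, and there are $O(t\Lambda)$ copies in total. By (2) and (5), a machine sends $O(\Lambda+\lambda\Lambda/\ell)=O(\Lambda)$ copies. ∎

**Theorem 1.** *Assume (3) and a shared random hash function. PipeJoin is tuple-based and takes $h+5$ rounds. On every input, with probability at least $1-1/n$, it reports each result exactly once, has load $O(m+\sqrt{W/t})$, and has workload at most $(1+\varepsilon)\max(n,W)/t$.*

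*Proof.* The tasks of $x$ partition $[1,R(x)]$, so every copy is produced exactly once. Correctness follows from Lemma 3. By Lemmas 1 and 5, it remains to analyze the teams. The cells are determined independently of the hash function.

Consider a team of $g'\ge g$ machines. Its number of copies $K$ is a sum of independent terms of at most $12\ell\le\Lambda$, with mean $O(g'\Lambda)$. Since $g'\ge\lambda$, (2) gives $K=O(g'\Lambda)$. Its number of results is a sum of independent terms of at most $\varepsilon U/16$, with mean at most $g'U$. By (1), this exceeds $(1+\varepsilon/4)g'U$ with probability at most $e^{-\varepsilon g'/3}\le e^{-\lambda/3}$. If there is only one team, both bounds are immediate.

Each machine therefore receives $O(\Lambda)$ copies in Round $h+2$, by (2), and sends $O(\Lambda)$ reports in Round $h+3$. The number of reports for a cell is at most the smaller of $2g$ and its number of copies. By (2), a home receives and answers $O(\Lambda+g\lambda)=O(\Lambda)$ reports.

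A team has at most $g'+K/(12\ell)=O(g\Lambda/\ell)$ bundles. Announcing them costs a machine $O(g^2\Lambda/\ell)=O(\Lambda)$ words, by (5).

A bundle has fewer than $24\ell$ copies, and hence at most $(12\ell)^2\le\varepsilon U/4$ results. Throughout the greedy rule, at least $(1-\varepsilon/4)g'$ machines are open. So each machine ends with at most
$$\frac{1+\varepsilon/4}{1-\varepsilon/4}\,U+\frac{\varepsilon U}{4}\le(1+\varepsilon)U$$
results, and with at most $4K/(\varepsilon g')+24\ell=O(\Lambda)$ copies. ∎

In a round, a machine sorts and scans $O(\Lambda)$ words and writes its results. Counting a hash evaluation as one step, this takes $O(\Lambda\log n+U)=O((n\log n+W)/t)$ time. So with high probability PipeJoin is $(h+5,O(1))$-minimal for every skew factor. It is $(h+5,1+\varepsilon)$-minimal once $\sigma$ exceeds a constant depending on $\varepsilon$.

**Corollary 2.** *Let $m=n^\delta$ for a fixed $0<\delta<1$, and let $n$ be large. Then Theorem 1 holds with $\lfloor1/\delta\rfloor+6$ rounds, and Corollary 1 with $\lfloor1/\delta\rfloor+1$ rounds.*

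*Proof.* For $h=\lfloor1/\delta\rfloor+1$ we have $(1-\delta)/(h-1)<\delta$, so (3) holds. ∎

## 5 Lower Bounds

In this section an integer $L\ge m$ bounds both the load and the workload, and $\kappa=L/m$. For many-to-one joins and for sorting, an $(\alpha,k)$-minimal algorithm meets this bound with $L=\lceil2km\rceil$. We take $\alpha\ge1$. Machines may remember everything they receive, so a machine **holds** a tuple from the time it first gets it.

### 5.1 Randomized Algorithms

**Theorem 2.** *Suppose that on every many-to-one join, with probability at least $2/3$, an $\alpha$-round algorithm is correct and has load and workload at most $L$. Then $t-1\le\kappa(2L+1)^\alpha$. If the algorithm is tuple-based, then $t-1\le3\kappa^2(L+1)^{\alpha-1}$.*

*Proof.* Give the first machine tuples $x_1,\dots,x_m$ of $S$, with keys $1,\dots,m$. Fill the other machines with tuples of $T$ that all have the same key $v\le m$. In a successful run, at least $(t-1)/\kappa$ machines report a result containing $x_v$.

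Take two such inputs that differ only in the payload of $x_v$, and fix random bits on which both runs succeed. Initially one machine has different views in the two runs. A machine writes to at most $2L$ others per round over both runs, so the number of machines with different views grows by a factor of at most $2L+1$ per round. Every machine that reports a result must end with different views. This proves the first bound.

For the second, choose $v$ uniformly. The first machine's messages in Round 1 do not depend on $v$. If they have at most $L$ words, fewer than half of its tuples are sent to more than $2\kappa$ machines. So in some successful run, at most $1+2\kappa\le3\kappa$ machines hold $x_v$ after Round 1. Each further round multiplies this number by at most $L+1$. ∎

### 5.2 Deterministic Algorithms

Theorem 2 accounts for the time needed to copy a tuple. We now show that a deterministic algorithm can be made to wait equally long before it starts.

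We cannot simply follow the messages that reach the holders of the tuple. The senders depend on the input, and the absence of a message also carries information. The following lemma handles both difficulties. It is the polynomial method of Roughgarden, Vassilvitskii and Wang [9], and we prove it for our model.

**Lemma 6.** *Consider a family of inputs indexed by all bit vectors $z$, in which the input of each machine depends on at most one bit. Suppose a deterministic algorithm has load at most $L$ on all of them. Then the indicator that a given machine has a given view after round $r$ is a real polynomial in $z$ of degree at most $(L+1)^r$.*

*Proof.* This is clear for $r=0$. Assume it for $r$, and fix a machine. Let $e_{j,\mu}(z)$ indicate that machine $j$ sends it the nonempty message $\mu$ in round $r+1$. This is a sum of view indicators, so its degree is at most $(L+1)^r$.

For each $z$, at most $L$ of the $e_{j,\mu}$ equal $1$. By inclusion-exclusion, the indicator that the set of received pairs $(j,\mu)$ is exactly $E$ equals
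$$\sum_{E'\supseteq E,\ |E'|\le L}(-1)^{|E'\setminus E|}\prod_{(j,\mu)\in E'}e_{j,\mu}.$$
This has degree at most $L(L+1)^r$. Multiply by the indicator of the machine's previous view. ∎

Call $\lceil t/2\rceil$ of the machines **table machines** and the others **query machines**. For the join, they hold $S$ and $T$ respectively. In the **base input**, the table machines have the keys $1,2,\dots,\lceil t/2\rceil m$, and the query machines have distinct larger integer keys.

Fix $r$ with $1\le r\le\alpha$, and put $q=3\alpha\kappa$. On the base input, at most $rtL$ words are sent in the first $r$ rounds. The table machines have at least $tm/2$ tuples. So one of these tuples, $x$, is held by at most $1+2r\kappa\le q$ machines after round $r$. Let $H$ be the set of these machines, and $v$ the key of $x$.

To **activate** a query machine is to change all its keys. For the join, they become $v$. For sorting, they become fixed numbers in $(v,v+\frac12)$, distinct across all machines. Let $I_z$ be the input in which query machine $j$ is active exactly when $z_j=1$.

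**Lemma 7.** *Suppose $t\ge10$ and $q(L+1)^{r-1}\le t/4$. Then there is an input $I_z$ with at least $t/5$ active machines on which*

1. *every machine of $H$ has the same view after round $r-1$ as on the base input, and*
2. *the holders of $x$ after round $r$ are exactly the machines of $H$.*

*Proof.* Let $F(z)$ be the indicator of statement 1. By Lemma 6, it is a multilinear polynomial of degree at most $q(L+1)^{r-1}\le t/4$. It is nonzero, since $F(0)=1$.

Choose a monomial of $F$ of largest degree, and set all variables outside it to $1$. The coefficient of that monomial does not change, so some setting of the remaining variables gives $F(z)\ne0$. This $z$ satisfies statement 1 and has at least $\lfloor t/2\rfloor-t/4\ge t/5$ ones.

A view includes all earlier views. So on $I_z$, the machines of $H$ send the same messages in rounds $1,\dots,r$ as on the base input. The tuple $x$ starts in $H$, and only its holders can send it. By induction on these rounds, it has the same holders on both inputs. ∎

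**Theorem 3.** *Let $t\ge10$. Suppose a deterministic $\alpha$-round algorithm always has load and workload at most $L$, and is either*

- *(a) a tuple-based algorithm for many-to-one joins, or*
- *(b) a comparison-based algorithm that reports the rank of every object.*

*Then*
$$t\le15\,\alpha\,\kappa^2\,(2L+1)^{\lfloor\alpha/2\rfloor}.$$

*Proof.* Take $r=\lfloor\alpha/2\rfloor+1$, so that $r-1$ and $\alpha-r$ are both at most $\lfloor\alpha/2\rfloor$. If $q(L+1)^{r-1}>t/4$, the claim follows at once. Otherwise take the input $I_z$ of Lemma 7. It suffices to prove
$$t/(5\kappa)\le q\,(2L+1)^{\alpha-r}. \tag{6}$$

(a) The tuple $x$ has at least $tm/5$ partners, so at least $t/(5\kappa)$ machines must hold it at the end. At most $q$ machines hold it after round $r$, and each later round multiplies this number by at most $L+1$. This gives (6).

(b) Obtain $I'_z$ from $I_z$ by changing the key of $x$ to $v+\frac34$. This changes only the comparisons between $x$ and the objects of active machines. It lowers the rank of each such object by one.

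Up to round $r-1$ on $I_z$, the holders of $x$ have their base views, so none of them holds an object of an active machine. Hence all order views agree on $I_z$ and $I'_z$ up to round $r-1$. After round $r$, they can differ only on $H$.

For $s\ge r$, let $D_s$ be the set of machines that, after round $s$, hold $x$ in either run or have different order views in the two runs. Then $|D_r|\le q$. Suppose a machine outside $D_s$ hears from no machine of $D_s$ in round $s+1$ of either run. It then receives identical messages in both runs and does not receive $x$, so it stays outside $D_{s+1}$. Thus $|D_{s+1}|\le(2L+1)|D_s|$.

On $I_z$, at least $t/(5\kappa)$ machines report the rank of an object of an active machine. Each must report something different on $I'_z$, and so lies in $D_\alpha$. This gives (6). ∎

### 5.3 Discussion

Let $m=n^\delta$ and $k=n^{o(1)}$, so that $t=n^{1-\delta}$ and $L=n^{\delta+o(1)}$. For large $n$, Theorem 2 gives $\alpha\ge\lceil1/\delta\rceil-1$ with no restriction on the messages. Theorem 3 gives $\lfloor\alpha/2\rfloor\ge1/\delta-1$. With Corollary 2, we obtain the following bounds on the least number of rounds of a tuple-based join. The upper bounds hold for a sufficiently large constant $k$.

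| Problem | Randomized | Deterministic |
|---|---|---|
| Many-to-one join | $\lceil1/\delta\rceil\le\alpha\le\lfloor1/\delta\rfloor+1$ | $\alpha\ge2\lceil1/\delta\rceil-2$ |
| Any equi-join | $\lceil1/\delta\rceil\le\alpha\le\lfloor1/\delta\rfloor+6$ | $\alpha\ge2\lceil1/\delta\rceil-2$ |

For example, if $m=n^{0.4}$, a many-to-one join takes exactly three rounds with randomization and at least four without. If $m=n^{0.06}$, PipeJoin takes 22 rounds, while every deterministic tuple-based join takes at least 32.

Part (b) of Theorem 3 covers sorting in which every machine receives exactly its $m$ consecutive objects, since ranks are then known. It does not cover approximate range partitioning without ranks, which is what the SMMS algorithm of [1] outputs. All our lower bounds use the limit on sending. That limit is part of the model of [1], but not of the model of [4].

## 6 Related Work

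Tao, Lin and Xiao [2] introduced minimal MapReduce algorithms, and Huang and Fu [1] made the constants $\alpha$ and $k$ explicit. Random rows and columns in a join matrix come from Okcan and Riedewald [3] and from RandJoin. Giving each frequent key its own grid is the approach of [4, 5], and our greedy rule adapts that of StatJoin. These algorithms fix a key's grid before copying its tuples. PipeJoin starts copying before the cell size is known, and does not need the tuples of a key to agree on its frequencies. Work on multiway joins, such as [13, 14], optimizes the load for one round or for an unspecified constant number of rounds.

Goodrich [6] sorts deterministically in $O(\log_m n)$ rounds. Goodrich, Sitchinava and Zhang [7] obtain this bound for sorting, prefix sums and multi-search in MapReduce. PipeStat combines the oversampling used in multi-level sample sort (see [15]) with pipelining in the spirit of Cole [8] and Goodrich [6]. Estimating a sum of products by counting collisions, as in Lemma 2, is familiar from distribution testing [12].

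The polynomial method of [9] has a predecessor for PRAMs in [10]. Applied to an output directly, it cannot give more than about $\log_L n$ rounds, because the degree is at most the number of variables. We apply it to the holders of one tuple halfway through the computation, and count copies for the other half.

The closest lower bound we know is that of Dobrokhotova-Maikova, Kozachinskiy and Podolskii [11]. They also split a computation in half, to prove that sorting networks with comparators of arity $L$ need depth $2\log_L n-O(1)$. Their argument uses fixed wiring and the fact that values are never duplicated. Theorem 3 allows data-dependent routing, replication and arbitrary control messages.

## 7 Conclusion

For $m=n^\delta$, a balanced skew join takes $1/\delta\pm O(1)$ rounds with randomization. PipeJoin attains this with load $O(m+\sqrt{W/t})$ and workload at most $(1+\varepsilon)\max(n,W)/t$. Deterministic tuple-based algorithms need at least $2/\delta-2$ rounds.

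We have not proved that the factor two is tight, and we do not know whether coding the payloads can avoid it. Our results are asymptotic. The constants have not been optimized, and PipeJoin has not been implemented.
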